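# Fast Rates Without Losing to the Auxiliary Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuzborskij and Orabona bound the generalization error of regularized ERM by a quantity that vanishes with the risk $R^{\rm src}$ of an auxiliary source hypothesis. We determine how far a guarantee of this kind can be pushed. For any unimodal smooth loss and any strongly convex regularizer, we construct a learner whose expected risk on realizable problems is at most $\min\{R^{\rm src},O(1/m)\}$. The source is an arbitrary black box, its coefficient is exactly one, and there is no additive term. No algorithm that adds a linear function to the source can do this. For the square loss, the best such algorithm that stays within a factor $1+\varepsilon$ of the source has worst-case risk of order $\log\log(1/\varepsilon)/m$. Our other two assumptions are also needed. For a smooth loss that is not unimodal, the optimal rate over all learners becomes $\log(1/\varepsilon)/(m\log\log(1/\varepsilon))$. If the factor $1+\varepsilon$ must hold under arbitrary label noise, it becomes $1/(\varepsilon m)$, and regularized ERM is then optimal.

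## 1 Introduction

A supervised learner often starts with a predictor built for some other task. It can query this *source hypothesis*, and it has $m$ labeled examples from the *target* task. A common way to use both is to fit a regularized linear correction to the source.

Kuzborskij and Orabona (2017) analyzed this method for non-negative smooth losses, convex or not, and strongly convex regularizers. Their generalization bound is governed by the target risk $R^{\rm src}$ of the source. Unlike the usual fast-rate bounds, it vanishes when $R^{\rm src}=0$, so training does not damage a perfect source. Training can still damage an imperfect source, even when the labels are free of noise.

The strongest guarantee in this direction would say that training never increases the expected risk, whatever the source, while the learner keeps the optimal rate. Selection on a validation set does not give this, because it sometimes accepts a worse hypothesis. We ask whether the guarantee is attainable, and what it costs to approach it when it is not.

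**Our contributions.** Call a learner *$\varepsilon$-safe* if its expected risk is at most $(1+\varepsilon)R^{\rm src}$. We give a learner that is $0$-safe on realizable problems and has the optimal rate $O(1/m)$. It solves one regularized ERM problem and clips the source to a band around the solution. We then prove lower bounds, each with a matching algorithm, showing that the non-linear output, the unimodality of the loss, and realizability are all needed. The table gives the optimal worst-case risk on realizable Euclidean problems, up to constants and truncation at one.

| Loss | Output | $\varepsilon$-safe on | Optimal rate |
|---|---|---|---|
| square | arbitrary | realizable problems | $1/m$, even for $\varepsilon=0$ |
| square | source plus linear | realizable problems | $\log\log(1/\varepsilon)/m$ |
| a smooth, non-unimodal loss | arbitrary | realizable problems | $\log(1/\varepsilon)/(m\log\log(1/\varepsilon))$ |
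| square | arbitrary | all problems | $1/(\varepsilon m)$ |

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes the algorithms. The results are stated and discussed in Section 5 and proved in Section 6. Section 7 concludes.

## 2 Related Work

Bounds for hypothesis transfer in terms of $R^{\rm src}$ were given by Kuzborskij and Orabona (2013) for least squares, and extended in their 2017 paper. Aghbalou and Staerman (2023) treat surrogate classification losses through stability. Du et al. (2017) study transfer through transformation functions and ask for lower bounds. These works bound the error of particular algorithms. Our lower bounds apply to every algorithm with a given guarantee relative to the source.

The work closest in aim is that of Zhou (2026), who studies nonparametric regression assisted by a black box and guards against doing worse than the black box, at an additive validation cost. Hanneke and Kpotufe (2019) obtain minimax rates when source data are available. In online learning, one can have constant regret against a designated benchmark together with nearly optimal regret against other experts (Even-Dar et al., 2008; Sani et al., 2014). Constant regret leaves an additive $O(1/m)$ in the risk. This term is at least of the order of $R^{\rm src}$ when $m=O(1/R^{\rm src})$, which is the fast-rate regime of Kuzborskij and Orabona.

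Minimax estimation subject to doing well at one point is a classical subject (Hodges and Lehmann, 1952; Bickel, 1983; Brown and Low, 1996). Our lower bound under noise is a simple constrained-risk argument of that type. Clipping one estimator to a neighborhood of another is the limited translation idea of Efron and Morris (1971). Projections give never-worse guarantees in semi-supervised learning (Krijthe and Loog, 2017). What is new here, to our knowledge, is a choice of bandwidth that gives exact domination in expected risk at the optimal rate.

We use the exchangeability argument of Haussler et al. (1994) and leave-one-out estimates like those of Zhang (2003). Other advantages of non-linear predictors in linear regression were found by Forster and Warmuth (2002) and Vaškevičius and Zhivotovskiy (2023).

## 3 Definitions

Weights $w$ lie in a Banach space, and inputs satisfy $\|x\|_\star\le1$ in the dual norm. The training set $S=\{(x_i,y_i)\}_{i=1}^m$, with $m\ge1$, is drawn i.i.d. from a distribution $\mathcal D$. For a non-negative loss $\ell$, the risk of $h$ is $R(h)=\mathbb E\,\ell(h(x),y)$. Learners may be randomized. We write $a\asymp b$ when $a/b$ lies between two positive universal constants.

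The source $h^{\rm src}$ is any fixed real-valued function, and $R^{\rm src}=R(h^{\rm src})$. The linear hypotheses are
$$h_w(x)=\langle w,x\rangle+f(x),$$
where $f$ is a fixed offset. The model of Kuzborskij and Orabona has $f=h^{\rm src}=\sum_j\beta_jh^{\rm src}_j$.

**Regularizer.** The function $\Omega\ge0$ is lower semicontinuous, vanishes at $0$, and is $\sigma$-strongly convex:
$$\Omega(tw+(1-t)v)\le t\Omega(w)+(1-t)\Omega(v)-\tfrac\sigma2t(1-t)\|w-v\|^2\qquad(0<t<1).$$
The learner is given $\tau>0$. We put $B^2=2\tau/\sigma$, so that $\Omega(w)\le\tau$ implies $\|w\|\le B$.

**$H$-unimodal loss.** For each label $y$ there is a non-empty closed interval $Z_y$ such that $\ell(\cdot,y)$ is non-increasing to the left of $Z_y$, non-decreasing to its right, and
$$\ell(t,y)\le\tfrac H2\,d_y(t)^2,\qquad d_y(t):=\operatorname{dist}(t,Z_y).$$
We put $\kappa=H/\sigma$.

A loss is *$H$-smooth* if its derivative in $t$ is $H$-Lipschitz. Every quasi-convex $H$-smooth loss that attains zero for each label is $H$-unimodal, with $Z_y$ its zero set. Examples are the square, squared hinge, Huber and Tukey losses. The definition also covers the zero-one loss with a margin, by taking $Z_y=\{t:yt\ge1\}$ and $H=2$.

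**Realizability and safety.** A distribution is *realizable* if some $w$ with $\Omega(w)\le\tau$ has $h_w(x)\in Z_y$ almost surely. A sample is realizable if its empirical distribution is. A learner $\hat h$ is *$\varepsilon$-safe* on a family of distributions if
$$\mathbb E\,R(\hat h)\le(1+\varepsilon)R^{\rm src}$$
for every member of the family.

**Euclidean setting.** In the lower bounds, weights and inputs lie in $\ell_2$, with orthonormal basis $e_0,e_1,\dots$. We take $\Omega(w)=\|w\|^2$, $\tau=1$ and $f=h^{\rm src}=0$. A *linear learner* always outputs $x\mapsto\langle\hat w,x\rangle$, with no restriction on the norm of $\hat w$ or on how it is computed. Since the source is zero, this includes algorithms that also learn the source weights $\beta$.

## 4 Transferring Safely from an Auxiliary Hypothesis

For $\alpha>0$ define
$$\Phi_S(w)=\sum_{(x,y)\in S}d_y(h_w(x))^2+\frac{2\alpha}{\sigma}\Omega(w),\qquad J(S)=\min_w\Phi_S(w),\tag{1}$$
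and let $\hat w_S$ be the minimizer. For the square loss in the Euclidean setting, this is regularized least squares with parameter $\lambda=\alpha/m$, the main example of Kuzborskij and Orabona. We first measure how much it can lose to the source.

**Claim 1.** *For $1/m\le\lambda\le1$, regularized least squares is $3/(\lambda m)$-safe on all distributions. It is not $\varepsilon$-safe on realizable distributions for any $\varepsilon<1/(32\lambda m)$.*

**Proof.** The first statement follows from the leave-one-out bound (5) below with $w=0$.

For the second, let $x=(e_0-e_1)/\sqrt2$. Give mass $p$ to $(e_0,1/\sqrt2)$, mass $(1-p)\lambda$ to $(x,0)$, and the rest to $(0,0)$. This distribution is realized by $(e_0+e_1)/\sqrt2$, and $R^{\rm src}=p/2$.

If $e_0$ is absent from the sample, then $\hat w_S=0$. Suppose that $e_0$ appears once and $x$ appears $N$ times. With $A=\alpha I+Nxx^\top$ and $\alpha\ge1$,
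$$\langle\hat w_S,x\rangle=\frac{\langle x,A^{-1}e_0\rangle/\sqrt2}{1+\langle e_0,A^{-1}e_0\rangle}\ge\frac1{4(\alpha+N)}.$$
The conditional mean of $N$ is at most $\alpha$, so Jensen's inequality gives
$$\mathbb E R(h_{\hat w_S})\ge(1-p)^m\Big(\frac p2+\frac{mp\lambda}{64\alpha^2}\Big)=(1-p)^m\Big(1+\frac1{32\alpha}\Big)R^{\rm src}.$$
Let $p\to0$. ∎

Our learner uses the regularized solution only to limit where the source may predict.

**Clipped Source.** Solve (1) with $\alpha=1$, and compute
$$L(S)=\frac2H\sum_{(x,y)\in S}\ell(h^{\rm src}(x),y),\qquad u(S)=\Big(2B^2-J(S)-\frac{L(S)}{20}\Big)_+ .$$
On input $x$, let $\hat h_S(x)$ be the point closest to $h^{\rm src}(x)$ in the interval
$$\Big[h_{\hat w_S}(x)-\sqrt{2u(S)},\ \ h_{\hat w_S}(x)+\sqrt{2u(S)}\Big].\tag{2}$$

When $f=h^{\rm src}$, this adds to the source a soft-thresholded version of $\langle\hat w_S,x\rangle$. The threshold shrinks as the source accumulates loss. It also shrinks as the optimal value $J(S)$ grows, and this second dependence is what makes the guarantee exact.

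## 5 Main Results

We begin with the guarantee for Clipped Source.

**Theorem 2.** *Let $\ell$ be $H$-unimodal. For every source and every realizable distribution, Clipped Source satisfies*
$$\mathbb E R(\hat h_S)\le\min\Big\{R^{\rm src},\ \frac{40\kappa\tau}{m+1}\Big\}.\tag{3}$$
*For an arbitrary distribution, (3) holds after adding $16H\inf_{\Omega(w)\le\tau}\mathbb E\,d_y(h_w(x))^2$ to its right-hand side.*

This guarantee is compatible with the usual excess risk rate on noisy problems. Let $R^\star=\inf_{\Omega(w)\le\tau}R(h_w)$, assumed finite.

**Corollary 3.** *Let $\ell$ be $H$-unimodal and $H$-smooth. Let $\mathcal A$ be any learner with outputs in $\{h_w:\Omega(w)\le\tau\}$. Run Clipped Source if the sample is realizable, and $\mathcal A$ otherwise. The resulting learner $\hat h$ satisfies (3) on realizable distributions, and on every distribution*
$$\mathbb E R(\hat h)-R^\star\le\big(\mathbb E R(\mathcal A(S))-R^\star\big)+8\sqrt{\frac{\kappa\tau R^\star}{m+1}}+\frac{88\kappa\tau}{m+1}.$$

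The next three theorems are in the Euclidean setting, with $0<\varepsilon\le1/16$. The *worst-case risk* of a learner is the supremum of $\mathbb E R(\hat h)$ over realizable distributions. The first theorem shows that no choice of training objective, regularizer or tuning procedure gives (3) within the additive linear model.

**Theorem 4.** *For the square loss, the smallest worst-case risk of a linear learner that is $\varepsilon$-safe on realizable distributions is*
$$\asymp\ \min\Big\{1,\ \frac{\log\log(1/\varepsilon)}m\Big\}.$$
*Moreover, if a linear learner is $0$-safe on realizable distributions in $\mathbb R^{m+2}$, then after seeing $m$ copies of the example $(e_0,1/\sqrt2)$ it almost surely still predicts $0$ at $e_0$.*

To show that smoothness cannot replace unimodality, let $\psi(t)=1-(1-16t^2)_+^3$ be Tukey's function. For labels $y=(v,\omega)\in[-1,1]\times(0,1]$, define
$$\ell(t,y)=\big(\omega+(1-\omega)\psi(t)\big)\,\psi(t-v).\tag{4}$$
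This loss discounts errors made near the default prediction $0$. It takes values in $[0,1]$, is smooth with a universal constant, and vanishes only on $Z_y=\{v\}$.

**Theorem 5.** *For the loss (4), the smallest worst-case risk of any learner that is $\varepsilon$-safe on realizable distributions is*
$$\asymp\ \min\Big\{1,\ \frac{\log(1/\varepsilon)}{m\log\log(1/\varepsilon)}\Big\}.$$

Finally, we ask for safety under arbitrary noise.

**Theorem 6.** *For the square loss, the smallest worst-case risk of any learner that is $\varepsilon$-safe on all distributions is $\asymp\min\{1,1/(\varepsilon m)\}$. Regularized least squares with $\lambda=3/(\varepsilon m)$ attains it. If safety is required only for labels in $[-C,C]$, where $1\le C<1/(4\varepsilon)$, the worst-case risk is at least*
$$\frac14\min\Big\{1,\ \frac Cm\log\frac1{4\varepsilon C}\Big\}.$$

### 5.1 Implications

***A poor source.*** The second term in (3) does not depend on the source. With $f=0$, Clipped Source learns the original linear class at its usual realizable rate, even if the source has infinite risk. Theorem 2 thus guards against losing to the source and, up to a constant in the worst-case rate, against losing to a learner that ignores it.

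***A good source.*** The ratio $\mathbb E R(\hat h_S)/R^{\rm src}$ is at most one, however small $R^{\rm src}$ is. Lemma 10 shows that this coefficient cannot be lowered and that the order $1/m$ is optimal. Only the constant 40 in (3) can be improved.

***Many sources.*** One may append the outputs of several sources to $x$, after normalization, and regularize their weights together with $w$. Theorem 2 then allows these weights to be learned from the same sample, while any one combination fixed in advance serves as $h^{\rm src}$.

***Repeated transfer.*** Since the coefficient is one, the guarantee can be iterated. Split a stream of examples into blocks of sizes $1,2,4,\dots$. Keep $f$ fixed, and run Clipped Source on each completed block with the previous output as the source. On every realizable distribution, the expected risk is then non-increasing in $m$ and at most $160\kappa\tau/m$. Bousquet et al. (2022) obtain monotone learners for general classification problems by a different method.

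### 5.2 Comparison to Earlier Bounds for Hypothesis Transfer

The generalization bound of Kuzborskij and Orabona holds with high probability and contains the term $R^{\rm src}\kappa/(\lambda\sqrt m)$. Our statements concern expectations. For least squares, Claim 1 identifies the true relative loss to the source as $\Theta(1/(\lambda m))$. By Theorem 6, no algorithm has a better trade-off if the guarantee must cover all distributions. If it need only cover realizable ones, the price $1/\varepsilon$ falls to $\log\log(1/\varepsilon)$ within the same hypothesis class, and disappears outside it.

Their excess risk bound has leading order $m^{-1/4}$. For convex smooth losses and a known bound $\bar R\ge R^\star$, mirror descent has expected excess risk $O(\sqrt{\kappa\tau\bar R/m}+\kappa\tau/m)$ (Srebro et al., 2010). Using it as $\mathcal A$ in Corollary 3 gives one learner with both this rate and (3).

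## 6 Technical Results and Proofs

We first prove two deterministic leave-one-out inequalities, which give Theorem 2. We then collect the tools for the lower bounds and for the algorithms that match them.

### 6.1 Leave-One-Out Inequalities

Let $T$ be a sequence of $m+1$ examples, and let $T_i$ omit the $i$-th one. Write $J=J(T)$ and
$$\Delta_i=J-J(T_i),\qquad r_i=d_{y_i}\big(h_{\hat w_{T_i}}(x_i)\big).$$
The first lemma is a standard stability calculation, expressed through the increments $\Delta_i$.

**Lemma 7.** *We have $r_i^2\le(1+1/\alpha)\Delta_i$ and $\sum_i\Delta_i\le(1+1/\alpha)J$.*

**Proof.** Let $q_i=d_{y_i}(h_{\hat w_T}(x_i))$ and $\delta_i=\|\hat w_T-\hat w_{T_i}\|$. The function $\Phi_{T_i}$ is $2\alpha$-strongly convex, so
$$J=\Phi_{T_i}(\hat w_T)+q_i^2\ge J(T_i)+\alpha\delta_i^2+q_i^2.$$
Since $r_i\le q_i+\delta_i$, the first inequality follows from Cauchy–Schwarz.

Evaluating $\Phi_T$ at $(1-t)\hat w_T+t\hat w_{T_i}$ gives
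$$J\le(1-t)(J-q_i^2)+tJ(T_i)-\alpha t(1-t)\delta_i^2+(q_i+t\delta_i)^2.$$
Subtract $J$, divide by $t$, and let $t\downarrow0$. We obtain
$$\Delta_i\le q_i^2+2q_i\delta_i-\alpha\delta_i^2\le(1+1/\alpha)q_i^2.$$
Finally, $\sum_iq_i^2\le J$. ∎

For the square loss in the Euclidean setting, exchangeability gives $\mathbb E R(h_{\hat w_S})=\mathbb E\sum_ir_i^2/(m+1)$. Lemma 7 therefore recovers the known bound (see Zhang, 2003)
$$\mathbb E R(h_{\hat w_S})\le\Big(1+\frac1\alpha\Big)^2\inf_w\Big\{R(h_w)+\frac{\alpha\|w\|^2}{m+1}\Big\}.\tag{5}$$

The next lemma is the key step. Either Clipped Source does at least as well as the source on *every* held-out example, or the band is narrow enough to control the total loss.

**Lemma 8.** *Let $\alpha=1$, $L=L(T)$, and $E=\frac2H\sum_i\ell(\hat h_{T_i}(x_i),y_i)$.*

1. *If $J+L/20\le2B^2$, then $E\le L\le40B^2$.*
2. *If $J+L/20>2B^2$, then $E\le16J+\min\{L/5,\ 8B^2\}$.*

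**Proof.** Put $c_i=\frac2H\ell(h^{\rm src}(x_i),y_i)$ and $u_i=u(T_i)$. Then
$$u_i=\Big(2B^2-J-\frac L{20}+\Delta_i+\frac{c_i}{20}\Big)_+.\tag{6}$$

In the first case, (6) and Lemma 7 give $2u_i\ge2\Delta_i\ge r_i^2$. Hence the interval (2), computed from $T_i$ at $x_i$, contains a point $z\in Z_{y_i}$. The projection of $h^{\rm src}(x_i)$ onto this interval lies between $h^{\rm src}(x_i)$ and $z$. By unimodality, its loss is at most that of the source. Summing gives $E\le L$, and $L\le40B^2$ by the assumption of this case.

In the second case, (6) gives $u_i\le\Delta_i+c_i/20$, so $\sum_iu_i\le2J+L/20$. We also have $\sum_iu_i\le2J+2B^2$. This is clear if all the $u_i$ vanish. Otherwise, choose $j$ with $u_j>0$ and add the inequalities
$$u_j\le2B^2-\frac1{20}\sum_{i\ne j}c_i,\qquad\sum_{i\ne j}u_i\le2J+\frac1{20}\sum_{i\ne j}c_i.$$
The $i$-th prediction is within distance $r_i+\sqrt{2u_i}$ of $Z_{y_i}$. Therefore
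$$E\le\sum_i(2r_i^2+4u_i)\le8J+4\big(2J+\min\{L/20,\ 2B^2\}\big).\qquad∎$$

### 6.2 Tools for the Lower Bounds

Our two main lower bounds use distributions of the following form. Fix an integer $K\ge1$ and a number $0<\nu\le m/2$. Each example independently receives a type:

- *signal*, with probability $\nu/m$;
- *decoy $j$*, with probability $1/(2mK)$ for each $j\le K$;
- *null*, with the remaining probability.

A hidden parameter, drawn independently of the types, determines the law of an example given its type. Neither this law nor the law of the parameter depends on $\nu$. The source will err on signals, and correcting it will cause errors on decoys that the learner has not seen.

Let $\mathbb E_\nu$ average over the parameter, the types, the sample and the learner's randomness. Let $N$ be the number of signals. Let $G$ be the event that some decoy type is absent from the sample.

**Lemma 9.** *We have $\mathbb P_\nu(G^c)\le2^{-K}$, and $\mathbb P_\nu(G^c)=0$ if $K>m$. For every random variable $X\in[0,1]$,*
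$$\mathbb E_kX\le k/t+(k/\nu)^t\,\mathbb E_\nu X\qquad(\nu\le k\le m/2,\ t>0),\tag{7}$$
$$(\mathbb E_\nu X)^2\le e\,\mathbb E_{\nu^2}X^2\qquad(\nu\le1/2).\tag{8}$$

**Proof.** The event $G^c$ requires at least $K$ decoys, so its probability is at most $\binom mK(2m)^{-K}$.

Raising the signal rate lowers the probability of a null. Hence the likelihood ratio of $\mathbb P_k$ to $\mathbb P_\nu$ is at most $(k/\nu)^N$. Use this bound on $\{N\le t\}$ and Markov's inequality on $\{N>t\}$ to get (7).

Similarly, $\mathbb E_\nu X\le\mathbb E_{\nu^2}[X\nu^{-N}]$. Since $\mathbb E_{\nu^2}\nu^{-2N}\le(1+1/m)^m\le e$, Cauchy–Schwarz gives (8). ∎

For $\varepsilon$ bounded away from zero, the following standard example suffices.

**Lemma 10.** *For the square loss, every learner and every integer $n>m$, there is a realizable distribution with $R^{\rm src}=1/n$ and $\mathbb E R(\hat h)\ge(1-m/n)R^{\rm src}$. For both the square loss and the loss (4), every learner has worst-case risk at least $1/(8m)$.*

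**Proof.** Let $x$ be uniform on $e_1,\dots,e_n$. Give these points independent uniform values $\pm1/\sqrt n$, with $\omega=1$ in the case of (4). A test point is unseen with probability at least $1-m/n$. On an unseen point, the expected square loss is at least $1/n$. The expected loss (4) is at least $1/(2n)$, because $\psi(t)\ge\min\{1,16t^2\}$. Take $n=2m$ for the last statement. ∎

### 6.3 Tools for the Matching Algorithms

Both matching algorithms fit a linear predictor on one half of the sample and use the other half to decide how far to follow it. The fit is the averaged Widrow–Hoff rule:
$$w_1=0,\qquad w_{t+1}=w_t+\tfrac12(y_t-\langle w_t,x_t\rangle)x_t,\qquad\bar w=\frac1n\sum_{t=1}^nw_t.$$

**Lemma 11.** *Let $y=\langle w^\star,x\rangle$ with $\|w^\star\|\le1$. Put $\Sigma=\mathbb E\,xx^\top$ and $r=\mathbb E y^2$. For the square loss and $n\ge2$,*
$$\mathbb E R(h_{\bar w})\le\frac4n,\qquad\mathbb E\langle\bar w,\Sigma\bar w\rangle\le6r,\qquad\mathbb E\langle\bar w,\Sigma w^\star\rangle\ge\frac{nr^2}{4(2+nr)}.$$

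**Proof.** We start with the usual potential argument (Cesa-Bianchi et al., 1996). For any $v$,
$$\|w_{t+1}-v\|^2\le\|w_t-v\|^2+\tfrac12(y_t-\langle v,x_t\rangle)^2-\tfrac14(y_t-\langle w_t,x_t\rangle)^2.$$
Summing and using convexity gives $\mathbb E R(h_{\bar w})\le2R(h_v)+4\|v\|^2/n$. The choice $v=w^\star$ proves the first bound. The choice $v=0$ gives $\mathbb E R(h_{\bar w})\le2r$. This proves the second bound, since $\langle\bar w,\Sigma\bar w\rangle\le2r+2R(h_{\bar w})$.

For the third, note that $\mathbb E w_{t+1}=(I-(I-\Sigma/2)^t)w^\star$. For $0\le s\le1$ and $0\le t<n$,
$$1-(1-s/2)^t\ge\frac{ts}{2+ts}\ge\frac{ts}{2+ns}.$$
Let $\mu$ be the spectral measure of $\Sigma$ at $w^\star$. It has mass at most one, and $\int s\,d\mu=r$. Averaging over $t$ and applying Cauchy–Schwarz,
$$\mathbb E\langle\bar w,\Sigma w^\star\rangle\ge\frac{n-1}2\int\frac{s^2}{2+ns}\,d\mu(s)\ge\frac n4\cdot\frac{r^2}{2+nr}.\qquad∎$$

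We also need a binomial estimate. If $W\sim{\rm Bin}(n,r)$ and $W'\sim{\rm Bin}(n+1,r)$, then for every integer $k\ge1$,
$$r\,\mathbb P(W<k)=\sum_{j<k}\frac{j+1}{n+1}\,\mathbb P(W'=j+1)\le\frac kn.\tag{9}$$

### 6.4 Proofs of Main Results

**Proof of Theorem 2.** Fix $w$ with $\Omega(w)\le\tau$, and let $Q=\sum_id_{y_i}(h_w(x_i))^2$, summed over $T$. Then $J\le B^2+Q$. We claim that
$$E\le\min\{L,40B^2\}+32Q.\tag{10}$$
This is immediate in the first case of Lemma 8. In the second case,
$$J\le2B^2+2Q-J<L/20+2Q.$$
Hence $E\le16J+L/5\le L+32Q$, and also $E\le16J+8B^2\le24B^2+16Q$. This proves (10).

Now let $T\sim\mathcal D^{m+1}$, multiply (10) by $H/(2(m+1))$, and take expectations. By exchangeability, the left side becomes $\mathbb E R(\hat h_S)$. The terms $L$, $40B^2$ and $32Q$ become $R^{\rm src}$, $40\kappa\tau/(m+1)$ and $16H\,\mathbb E\,d_y(h_w(x))^2$. ∎

Corollary 3 is proved in the appendix.

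**Proof of Theorem 4, lower bound.** Consider an $\varepsilon$-safe linear learner, allowing $\varepsilon=0$ for now. Choose $K$ so that $\mathbb P_\nu(G^c)\le\varepsilon$.

*The distributions.* The hidden parameter is a uniform $s\in\{\pm1\}^K$. The signal is $(e_0,1/\sqrt2)$, the null is $(0,0)$, and decoy $j$ is
$$\Big(\frac1{\sqrt2}\Big(\frac{e_0}{\sqrt K}-s_je_j\Big),\ 0\Big).$$
All of these are fitted by the unit vector $(e_0+K^{-1/2}\sum_js_je_j)/\sqrt2$. The source has risk $\nu/(2m)$.

*What safety implies.* Let $a=\min\{1,\sqrt2|\hat w_0|\}$, where $\hat w_j=\langle\hat w,e_j\rangle$. The loss on the signal is at least $(1-a)^2/2\ge(1-2a)/2$.

On $G$, let $j$ be the first absent decoy. Given the sample and the learner's randomness, $s_j$ is uniform. The conditional expected loss on this decoy is therefore
$$\tfrac12\big(\hat w_0^2/K+\hat w_j^2\big)\ge a^2/(4K).$$
Averaging the safety inequality over $s$ gives
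$$\frac\nu{2m}(1-2\,\mathbb E_\nu a)+\frac{\mathbb E_\nu[a^2\mathbf 1_G]}{8mK^2}\le(1+\varepsilon)\frac\nu{2m}.$$
Put $F(\nu)=\mathbb E_\nu[a\mathbf 1_G]$. Since $\mathbb E_\nu a\le F(\nu)+\varepsilon$, we obtain
$$\mathbb E_\nu[a^2\mathbf 1_G]\le4K^2\nu\,(2F(\nu)+3\varepsilon)\le20K^2\nu\max\{F(\nu),\varepsilon\}.$$
Apply this at the rate $\nu^2$ and use (8). With $A=55K^2\ge20eK^2$,
$$F(\nu)^2\le A\nu^2\max\{F(\nu^2),\varepsilon\}\qquad(0<\nu\le1/2).\tag{11}$$

*Iteration.* For every integer $j\ge0$ and every $0<\nu\le1/2$, we claim that
$$\varepsilon\le\nu^{2^j}\quad\Longrightarrow\quad F(\nu)\le A\nu^j.\tag{12}$$
The case $j=0$ holds because $F\le1$. Assume the claim for $j$, and let $\varepsilon\le\nu^{2^{j+1}}$. The claim applied at $\nu^2$ gives $F(\nu^2)\le A\nu^{2j}$. Also $\varepsilon\le\nu^{2j}$. Thus (11) yields $F(\nu)^2\le A^2\nu^{2j+2}$, which completes the induction.

*Exact safety.* If $\varepsilon=0$, take $K=m+1$, so that $G$ always holds and the dimension is $m+2$. Letting $j\to\infty$ in (12) shows that $a=0$ almost surely. The sample consisting of $m$ signals has positive probability, which proves the last statement of the theorem.

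*Positive $\varepsilon$.* Let $j=\lfloor\frac12\log_2\log_2(1/\varepsilon)\rfloor$. If $j<4$, use Lemma 10. Otherwise put $K=4^j$ and increase $\varepsilon$ to $2^{-K}$, which preserves safety. Set
$$\nu=2^{-2^j},\qquad k=\min\{j/8,\ m/2\}.$$
Then $\varepsilon=\nu^{2^j}$, so (12) applies. By (7) with $t=j/2$,
$$F(k)\le\frac14+\Big(\frac k\nu\Big)^{j/2}A\nu^j=\frac14+55\,(256k\nu)^{j/2}.$$
For $j\ge4$ we have $256k\nu\le32j\,2^{-2^j}\le2^{-9}$. Hence $\mathbb E_ka\le F(k)+\varepsilon\le1/2$. At signal rate $k$, the risk averaged over $s$ is at least
$$\frac k{2m}(1-\mathbb E_ka)^2\ge\frac k{8m}=\min\Big\{\frac j{64m},\ \frac1{16}\Big\}.\qquad∎$$

**Proof of Theorem 4, upper bound.** Here $r=R^{\rm src}\le1$, so every $\varepsilon$-safe learner has risk at most 2. For $m<16$, output the source. Otherwise let $n=\lfloor m/2\rfloor\ge8$ and compute $\bar w$ from $n$ examples.

For each of $n$ other examples, toss a coin with success probability $y_i^2$. The number of successes $W$ has law ${\rm Bin}(n,r)$ and is independent of $\bar w$. Output the weight vector $a_W\bar w$, where
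$$a_0=\sqrt{\varepsilon/6},\qquad a_j=\min\Big\{1,\ \frac{\sqrt{j\,a_{j-1}}}{12}\Big\}.$$

*Safety.* If $nr\ge4$, then $\mathbb E R(h_{\bar w})\le r$. Convexity and independence then give $\mathbb E R(\hat h)\le r$.

If $nr<4$, expand the square and apply Lemma 11:
$$\mathbb E R(\hat h)\le r\Big(1-\frac{nr}{12}\,\mathbb E a_W+6\,\mathbb E a_W^2\Big).$$
Let $\pi_j=\mathbb P(W=j)$. Since $r\le1/2$, we have $\pi_j\le(2nr/j)\pi_{j-1}$. Therefore
$$6\,\mathbb E a_W^2\le\varepsilon+6\sum_{j\ge1}\frac{2nr}j\,\pi_{j-1}\,\frac{j\,a_{j-1}}{144}=\varepsilon+\frac{nr}{12}\,\mathbb E a_W,$$
and the learner is $\varepsilon$-safe.

*Rate.* Induction gives $144a_j\ge\varepsilon^{2^{-j}}$. Thus $a_j\ge1/288$ for all $j\ge\log_2\log_2(1/\varepsilon)$. For $j\ge288$ we have $a_j\ge\min\{1,\sqrt{2a_{j-1}}\}$, and four steps of this recursion take $1/288$ to $1$. Consequently $a_j=1$ for all
$$j\ge k:=292+\lceil\log_2\log_2(1/\varepsilon)\rceil.$$
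By convexity, Lemma 11 and (9),
$$\mathbb E R(\hat h)\le r\,\mathbb P(W<k)+\frac4n\le\frac{k+4}n.\qquad∎$$

**Proof of Theorem 5, lower bound.** Let $K=\lfloor\log_2(1/\varepsilon)\rfloor$. If $K<32$, use Lemma 10. Otherwise increase $\varepsilon$ to $2^{-K}$. Put $\nu_0=1/(16K^2)$ and $\omega=\varepsilon\nu_0$, and fix an integer $M\ge\max\{2K,m/\varepsilon\}$.

*The distributions.* The learner may now be non-linear, so we hide the decoys among the signals. Let $z_i=(e_0+e_i)/\sqrt2$ for $1\le i\le M$. The hidden parameter consists of uniformly chosen distinct indices $I_1,\dots,I_K\in\{1,\dots,M\}$ and independent uniform signs $s_1,\dots,s_K$.

- A signal has input $z_i$, with $i$ uniform outside $\{I_1,\dots,I_K\}$, and label $(\frac12,1)$.
- Decoy $j$ has input $z_{I_j}$ and label $(\frac12+\frac{s_j}{4\sqrt K},\ \omega)$.
- A null has input $0$ and label $(0,1)$.

These distributions are realized by $\sqrt2\,(\frac12e_0+\frac1{4\sqrt K}\sum_js_je_{I_j})$, whose squared norm is $5/8$. At signal rate $\nu_0$, with $p=\nu_0/m$, the source has risk $p+\omega/(2m)=p(1+\varepsilon/2)$.

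*What safety implies.* Let $a$ be the fraction of indices $i$ with $\hat h(z_i)>1/4$. A signal on which the prediction is at most $1/4$ has loss one. Since $M\ge2K$, the average loss over signals is at least $1-2a$.

On $G$, let $j$ be the first absent decoy. Condition on the types, the sample and the learner's randomness. Then $I_j$ is uniform over the indices that do not occur in the sample, and $s_j$ is an independent uniform sign. So $\hat h(z_{I_j})>1/4$ with conditional probability at least $a-m/M\ge a-\varepsilon$.

For such a prediction, the first factor in (4) equals one. The second factor is at least $1/K$ for at least one value of $s_j$. Since $\mathbb P(G^c)\le\varepsilon$, the decoys contribute at least
$$\frac1{2mK}\cdot\frac1{2K}\,(\mathbb E_{\nu_0}a-2\varepsilon)=4p\,(\mathbb E_{\nu_0}a-2\varepsilon)$$
to the expected risk. Dividing the safety inequality by $p$ gives
$$1-2\,\mathbb E_{\nu_0}a+4(\mathbb E_{\nu_0}a-2\varepsilon)\le(1+\varepsilon)(1+\varepsilon/2)\le1+2\varepsilon.$$
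Thus $\mathbb E_{\nu_0}a\le5\varepsilon$.

*Raising the signal rate.* Let $t=\lfloor K/(6\log_2K)\rfloor\ge1$ and $k=\min\{t/8,m/2\}$. Then $k/\nu_0\le K^3$, and (7) gives
$$\mathbb E_ka\le\tfrac18+5\varepsilon K^{3t}\le\tfrac18+5\cdot2^{-K/2}\le\tfrac14.$$
At signal rate $k$, the average risk is at least $\frac km(1-2\,\mathbb E_ka)\ge\frac k{2m}$, which has the required order. ∎

**Proof of Theorem 5, upper bound.** The loss is at most one, so we may output the source if $m<4$. Otherwise let $n=\lfloor m/2\rfloor$ and compute $\bar w$ from $n$ pairs $(x_i,v_i)$. Since $\ell(t,y)\le48(t-v)^2$, Lemma 11 gives $\mathbb E R(h_{\bar w})\le192/n$.

For each of $n$ other examples, toss a coin whose success probability is the loss of the source. The number of successes is $W\sim{\rm Bin}(n,r)$, where $r=R^{\rm src}$. Let $k$ be the least positive integer with $192^k/k!\le\varepsilon$. By Stirling's formula, $k=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Output $h_{\bar w}$ if $W\ge k$, and the source otherwise.

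If $nr\ge192$, the expected risk is at most $r$ by independence. If $nr<192$, it is at most
$$r+\frac{(nr)^k}{k!}\cdot\frac{192}n\le r\Big(1+\frac{192^k}{k!}\Big)\le(1+\varepsilon)r.$$
In both cases, (9) bounds the expected risk by $(k+192)/n$. ∎

**Proof of Theorem 6.** With $\alpha=3/\varepsilon$, we have $(1+1/\alpha)^2\le1+\varepsilon$. By (5), regularized least squares is then $\varepsilon$-safe on all distributions, with worst-case risk at most $(1+\varepsilon)\min\{1,3/(\varepsilon m)\}$.

For the lower bounds, let
$$p=\min\Big\{1,\ \frac Cm\log\frac1{4\varepsilon C}\Big\},\qquad q=\frac p{p+C}.$$
Let $\mathcal D_1$ give mass $p$ to $(e_0,1)$ and the rest to $(0,0)$. This distribution is realizable. Let $\mathcal D_0=(1-q)\mathcal D_1+q\,\delta_{(e_0,-C)}$.

Under $\mathcal D_0$, the input $e_0$ has mass $q(1+C)$, its label has mean zero, and $R^{\rm src}=qC(1+C)$. Every $h$ therefore has risk at least $R^{\rm src}+q(1+C)h(e_0)^2$. Safety implies $\mathbb E_{\mathcal D_0^m}\,\hat h(e_0)^2\le\varepsilon C$.

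Since $\mathcal D_1\le(1+p/C)\,\mathcal D_0$ as measures,
$$\mathbb E_{\mathcal D_1^m}\,\hat h(e_0)^2\le e^{mp/C}\varepsilon C\le\tfrac14.$$
The expected risk under $\mathcal D_1$ is thus at least $p/4$. Taking $C=1/(4e\varepsilon)\ge1$ gives the lower bound for safety on all distributions. ∎

## 7 Conclusions

On realizable problems with a unimodal loss, a learner can keep the optimal fast rate and never lose to its source in expectation. The additive linear model cannot provide this guarantee, but one data-dependent threshold suffices. We found the exact order of the cost of approximate safety when the output is linear, when the loss is the non-unimodal loss (4), and when arbitrary noise is allowed.

Our guarantees are in expectation and use a known bound $\tau$. Two questions remain open here. The upper bound in Theorem 4 relies on the square loss and Euclidean geometry, and we do not know the cost of linear outputs for other strongly convex regularizers. We also have not matched the bounded-label lower bound of Theorem 6 over the whole range of $C$.

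## A Additional Proofs

**Proof of Corollary 3.** A sample from a realizable distribution is almost surely realizable, so (3) is preserved.

Now take any distribution. Since $R(\mathcal A(S))\ge R^\star$ always, non-realizable samples contribute at most $\mathbb E R(\mathcal A(S))-R^\star$ to the expected excess risk.

For the realizable samples, fix $w$ with $\Omega(w)\le\tau$ and finite risk. Let $T\sim\mathcal D^{m+1}$, put $\ell_i=\ell(h_w(x_i),y_i)$, and let $I$ be the set of indices $i$ for which $T_i$ is realizable. By exchangeability,
$$\mathbb E\big[(R(\hat h_S)-R(h_w))\,\mathbf 1\{S\text{ realizable}\}\big]=\frac1{m+1}\,\mathbb E\sum_{i\in I}\big(\ell(\hat h_{T_i}(x_i),y_i)-\ell_i\big).\tag{13}$$

Suppose that $I$ contains two indices $i\ne i'$, and let $v,v'$ realize $T_i,T_{i'}$. The vector $v$ fits every example except possibly the $i$-th, which $v'$ fits. Thus $d_{y_i}(h_v(x_i))\le\|v-v'\|\le2B$, and $J(T)\le5B^2$. Lemma 8 gives $E\le88B^2$, so the sum in (13) is at most $88\kappa\tau$.

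Suppose instead that $I=\{i\}$. Then $J(T_i)\le B^2$, so $\|\hat w_{T_i}\|\le B$. The interval (2) has half-width at most $2B$, and hence $|\hat h_{T_i}(x_i)-h_w(x_i)|\le4B$. A non-negative $H$-smooth function $\phi$ satisfies $|\phi'|\le\sqrt{2H\phi}$. The sum in (13) is therefore at most
$$4B\sqrt{2H\ell_i}+8HB^2\le8\sqrt{\kappa\tau\textstyle\sum_j\ell_j}+16\kappa\tau.$$

If $I$ is empty, the sum is zero. Combining the cases and applying Jensen's inequality, (13) is at most
$$8\sqrt{\frac{\kappa\tau R(h_w)}{m+1}}+\frac{88\kappa\tau}{m+1}.$$
Letting $R(h_w)$ decrease to $R^\star$ completes the proof. ∎
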